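# On the Universality of Circulant Binary Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Circulant binary embedding (CBE) replaces the $k$ independent rows of a random projection by $k$ shifts of one random vector, multiplied by common random signs. These rows are strongly dependent, and existing analyses control only particular statistics of them, such as the Hamming distance between two codes. We show that the form of the statistic is irrelevant when the generating vector is Rademacher and the input is padded with zeros. For *every* function $f:\{\pm1\}^d\to[-1,1]$, the average of $f$ over the rows deviates from its mean by $\epsilon$ with probability at most $2\exp(-\epsilon\sqrt k/70)$. The bound is free of the dimension, and its exponent is optimal up to a constant. After random row selection, any $n$ statistics are preserved by $\mathcal O(\epsilon^{-2}\log n)$ rows, as with unstructured projection. We also prove a matrix Chernoff bound for these rows, which gives a spectral approximation of the kernel matrix of every bounded feature map.

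**Table 1:** Rows sufficient for error $\epsilon$ with failure probability $1/\mathrm{poly}(n)$. The last two lines use a Rademacher generator and zero padding.

| Analysis | Statistic | Rows | Conditions on data |
|---|---|---|---|
| Independent rows | any bounded function | $\epsilon^{-2}\log n$ | none |
| Yu et al. (2015) | Hamming distance | $\epsilon^{-2}\log^2 n$ | small infinity norm |
| Oymak (2016) | Hamming distance | $\epsilon^{-3}\log n$ | small infinity norm |
| Kim, Kim, and Choi (2018) | Hamming distance | $\epsilon^{-2}\log n$ | small infinity norm |
| Mahabadi, Silwal, and Wagner (2026), Fastfood | Fourier feature | $\epsilon^{-2}\log n\,\log(dn)$ | none |
| This paper, consecutive rows | any bounded function | $\epsilon^{-2}\log^2 n$ (tight) | none |
| This paper, random rows | any bounded function | $\epsilon^{-2}\log n$ (tight) | none |

## Introduction

Many randomized algorithms draw vectors $w_1,\dots,w_k$, project the data on each, and average some function of the outcome. In binary embedding (BE), that function records whether two points lie on opposite sides of a hyperplane (Charikar 2002). In other methods it involves the whole dataset. It may report which point has the largest projection, compare two projected samples, or pass all the projections through a neural network. With independent rows these cases need no separate analysis, because Hoeffding's inequality covers them all.

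CBE (Yu et al. 2014) computes all $k$ projections by one fast convolution, and gives up independence to do so. Its guarantees have therefore been proved one statistic at a time. Vybíral (2011) treats the squared norm. Yu et al. (2015), Oymak (2016), and Dirksen and Stollenwerk (2016) treat the Hamming distance. Kim, Kim, and Choi (2018), our starting point, state the optimal bit complexity for that distance under conditions that require the infinity norm of the data to be $\mathcal O(\epsilon/k)$. Their experiments suggest a broader phenomenon, since CBE also matches BE in spectral error and in retrieval quality.

We ask whether circulant rows can replace independent rows in *every* empirical average, and show that they can.

- We prove a Hoeffding inequality for arbitrary bounded functions of the rows (Theorem 2). It assumes no smoothness, no low-dimensional structure, and no relation between $k$ and $d$. Its exponent is sharp (Theorem 4).
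- We prove a matrix Chernoff bound for arbitrary feature maps (Theorem 3). It matches the independent case up to logarithmic factors.
- We show that the random signs, the padding, and the Rademacher generator are each necessary for results of this generality.

## Background

Throughout, $C$ and $c$ are positive absolute constants, logarithms are natural, $\|\cdot\|$ is the spectral norm, and $\operatorname{sgn}(0)=1$. For a function $f$ on $\{\pm1\}^d$, we write $\mathbb Ef$ for its mean under the uniform distribution.

### Binary Embedding: Unstructured Projection

Rows $w_1,\dots,w_k$ define the code $h(x)=(\operatorname{sgn}\langle w_l,x\rangle)_{l\le k}$.

**Definition 1.** *The map $h$ is an $\epsilon$-distortion binary embedding of a set of unit vectors if, for each pair $x,y$ in the set, the fraction of bits where $h(x)$ and $h(y)$ differ is within $\epsilon$ of $\theta_{x,y}/\pi$. Here $\theta_{x,y}$ is the angle between $x$ and $y$.*

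Our benchmarks are Hoeffding's inequality and the matrix Bernstein inequality (see Tropp 2015).

**Theorem 1.** *Let $w_1,\dots,w_k$ be independent copies of a random vector $w$.*

*(a) If $|f|\le1$, then $\frac1k\sum_l f(w_l)$ deviates from its mean by $\epsilon$ or more with probability at most $2e^{-\epsilon^2k/2}$.*

*(b) Let $P(w)$ be a positive semidefinite $n\times n$ matrix with $\operatorname{tr}P(w)\le L$, and let $q=\log(2n/\delta)$. With probability at least $1-\delta$,*
$$\Big\|\frac1k\sum_lP(w_l)-\mathbb EP(w)\Big\|\le C\Big(\sqrt{\frac{qL\|\mathbb EP(w)\|}{k}}+\frac{qL}{k}\Big).$$

### Circulant Binary Embedding: Structured Projection

Multiply the coordinates of $x\in\mathbb R^d$ by random signs $\xi$, append $k$ zeros, and apply the circulant matrix generated by a random sign vector $\eta$. Keep $k$ consecutive outputs in which $\eta$ does not wrap around the support of $x$. These outputs are the inner products of $x$ with the following rows.

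**Definition 2.** *Let $m=d+k$, and let $\xi\in\{\pm1\}^d$ and $\eta\in\{\pm1\}^m$ be independent and uniform. The* circulant rows *are*
$$w_l=(\xi_1\eta_{1+l},\ \xi_2\eta_{2+l},\ \dots,\ \xi_d\eta_{d+l}),\qquad l=1,\dots,k.\tag{1}$$

They are stored in $2d+k$ bits, and the FFT evaluates all $k$ projections in time $\mathcal O(m\log m)$. From now on $w_l$ denotes these rows.

## Motivation

Each row is uniform on the cube, and any two rows are independent. Three consecutive rows are already dependent when $d\ge2$, because $w_{l,2}w_{l+1,1}=\xi_1\xi_2$ for every $l$. Pairwise independence alone gives only Chebyshev's inequality. Three lines of work bear on the problem of obtaining exponential tails.

- **Near-orthogonality of Gaussian projections.** Yu et al. (2015), Oymak (2016), and Kim, Kim, and Choi (2018) orthogonalize the shifts of two data vectors. Stronger guarantees are known for other fast transforms, by means of dithering (Dirksen, Mendelson, and Stollenwerk 2022), covariance estimates (Korakitis and Nakos 2026), and the Brascamp–Lieb inequality (Mahabadi, Silwal, and Wagner 2026). In these works each summand sees its row through one or two linear forms.

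- **Averaging samplers.** Dependent samples that work for every test function are well studied, for scalars (Zuckerman 1997) and for matrices (Garg et al. 2018; Xun and Zuckerman 2024; Cheng and Wu 2026). Those constructions are designed to save random bits. They do not address circulant matrices or fast multiplication.

- **Hidden matchings.** A row in Eq. 1 lists the parities along a matching between $\xi$ and $\eta$. Gavinsky et al. (2007) show that parities along a *uniformly random* partial matching remain nearly uniform after conditioning on a large set. Gavinsky (2016) uses entropy to analyze cyclic shifts, with independent *noise* added to each parity. These are the closest precedents we know for Theorem 2, and both show the same square-root threshold. Here there are only $k$ matchings and there is no noise.

## Main Results for Arbitrary Statistics

**Theorem 2.** *Let $d,k\ge1$, and let $f_1,\dots,f_k$ be arbitrary real functions on $\{\pm1\}^d$.*

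*(a) If $|f_l|\le1$ for all $l$, then for every $\epsilon>0$,*
$$\mathbb P\Big[\Big|\frac1k\sum_{l=1}^k\big(f_l(w_l)-\mathbb Ef_l\big)\Big|\ge\epsilon\Big]\le2\exp\Big(-\frac{\epsilon\sqrt k}{70}\Big).$$

*(b) If $0\le f_l\le1$ for all $l$, and $S=\sum_lf_l(w_l)$, then for every $t>0$,*
$$\mathbb P\Big[\big|\sqrt S-\sqrt{\mathbb ES}\big|\ge t\Big]\le4m\,e^{-ct}.$$

Part (b) gives relative error for rare events. It is also used to prove the matrix bound.

**Theorem 3.** *Let $P$ be an arbitrary map from $\{\pm1\}^d$ to positive semidefinite $n\times n$ matrices with $\operatorname{tr}P\le L$. For every $q\ge\log(8nm)$, with probability at least $1-e^{-q}$,*
$$\Big\|\frac1k\sum_{l=1}^kP(w_l)-\mathbb EP\Big\|\le C\Big(q^{12}\sqrt{\frac{L\|\mathbb EP\|}{k}}+q^{16}\,\frac Lk\Big).$$

We have not optimized the powers of $q$. The exponent in Theorem 2(a), however, cannot be improved even for the bits of a single code.

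**Theorem 4.** *Let $\epsilon\le c$ and $12\le\epsilon\sqrt k\le d/3$. There is a unit vector $x$ such that $f(z)=\operatorname{sgn}\langle z,x\rangle$ has mean zero and*
$$\mathbb P\Big[\frac1k\sum_{l=1}^kf(w_l)\ge\epsilon\Big]\ge\exp(-C\epsilon\sqrt k).$$

Thus, in large dimension, $\Theta(\epsilon^{-2}\log^2(1/\delta))$ consecutive rows are necessary and sufficient for a small failure probability $\delta$. This order was known for the squared norm (Vybíral 2011; Freksen and Larsen 2017). Theorem 2 shows that no bounded statistic is harder.

CBE usually keeps a random selection of its outputs. This removes the extra logarithms from the number of rows kept.

**Corollary 1.** *Let $\epsilon,\delta\in(0,1)$. Generate $N$ circulant rows and keep $k$ of them, with indices drawn independently and uniformly. Each statement below holds with probability at least $1-\delta$.*

*(a) Fix any $n$ functions from $\{\pm1\}^d$ to $[-1,1]$. If $N\ge C\epsilon^{-2}\log^2(4n/\delta)$ and $k\ge C\epsilon^{-2}\log(4n/\delta)$, then the average of each function over the kept rows is within $\epsilon$ of its mean.*

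*(b) Fix any $\phi:\{\pm1\}^d\to[-1,1]^n$ and $0<\lambda\le n$. Let $K=\mathbb E\,\phi\phi^\top$, and let $\widetilde K$ be the average of $\phi\phi^\top$ over the kept rows. If*
$$N\ge\frac{Cn}{\lambda\epsilon^2}\log^{24}\frac{8n(d+N)}\delta\qquad\text{and}\qquad k\ge\frac{Cn}{\lambda\epsilon^2}\log\frac{4n}\delta,$$
*then $(1-\epsilon)(K+\lambda I)\preceq\widetilde K+\lambda I\preceq(1+\epsilon)(K+\lambda I)$.*

*(c) Fix $n$ unit vectors with infinity norm at most $c\epsilon^{5/2}$. With $N$ and $k$ as in (a), the kept rows give an $\epsilon$-distortion binary embedding.*

The order $\epsilon^{-2}\log(1/\delta)$ is optimal for any sampling method on a large domain (Canetti, Even, and Goldreich 1995). The conclusion of (b) is the property from which Avron et al. (2017) derive risk bounds for kernel ridge regression. In (c), the infinity norm serves only to identify the mean with the angle, so the condition no longer involves $k$, $n$, or $d$. Theorem 4 and Corollary 1 are proved in the Appendix.

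### Discussion on the Construction

*The signs are necessary.* Without $\xi$, let $f$ be the majority function. For fixed $k$ and $d\to\infty$, all $k$ values of $f$ agree with probability tending to one.

*The padding is necessary.* If the shifts are cyclic modulo $d$, the product of all coordinates is the same unbiased random sign in every row.

*A Gaussian generator is not universal.* Let $f(w)$ indicate that $\|w\|_2^2>d$. For fixed $k$ and $d\to\infty$, all values again agree with probability tending to one. The magnitudes are the only obstruction to Theorem 2. Indeed, the theorem allows a different function in each row, so it applies conditionally on the magnitudes of any generator with independent symmetric entries.

*The direct matrix analogue of Theorem 2(a) is false.* Take $k=d$, and let $f_l(z)$ be the $d\times m$ matrix with entry $z_a$ in position $(a,a+l)$ and zeros elsewhere. It has mean zero and norm one. Yet $\xi^\top\big(\sum_lf_l(w_l)\big)\eta=dk$, so the average has norm at least $1/\sqrt2$. This is the quantum protocol for hidden matching (Bar-Yossef, Jayram, and Kerenidis 2004) in matrix form, and it explains why Theorem 3 needs a separate argument.

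## Proof of Main Theorem 2

Following Marton (1986), we condition on the deviation event and bound the resulting change of the mean in terms of relative entropy. The main idea is to reveal $\xi$ and $\eta$ along a two-dimensional grid. Each row follows its own diagonal, so a single estimate for the whole grid controls all rows together.

Let $U$ be the uniform law of $(\xi,\eta)$, let $Q$ be any other law, and put $\Delta=\mathrm{KL}(Q\,\|\,U)$.

**Definition 3.** *For $1\le a\le d+1$ and $1\le j\le m+1$, let $\mathcal F_{aj}$ be the $\sigma$-field generated by $\xi_{<a}$ and $\eta_{<j}$. Whenever the coordinates exist, put*
$$\alpha_{aj}=\mathbb E_Q[\xi_a\mid\mathcal F_{aj}],\qquad\beta_{aj}=\mathbb E_Q[\eta_j\mid\mathcal F_{aj}],\qquad b_{aj}=\mathbb E_Q[\xi_a\eta_j\mid\mathcal F_{aj}].$$
*Let $\gamma_{aj}=b_{aj}-\alpha_{aj}\beta_{aj}$ and $V=\sum_{a\le d,\,j\le m}b_{aj}^2$.*

**Lemma 1.** *We have $\mathbb E_Q\sum_{a,j}\gamma_{aj}^2\le2\Delta$ and $\mathbb E_Q\sqrt V\le\sqrt{2\Delta}+8\Delta$.*

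*Proof.* The number $\gamma_{aj}$ is the difference between the means of $\xi_a\eta_j$ under its conditional joint law and under the product of the conditional marginals. Pinsker's inequality gives $\mathbb E_Q\gamma_{aj}^2\le2I(\xi_a;\eta_j\mid\xi_{<a},\eta_{<j})$, with mutual information taken under $Q$. By the chain rule in $a$ and then in $j$, these informations sum to $I(\xi;\eta)$. Since $U$ is a product measure, $I(\xi;\eta)\le\Delta$. This proves the first claim.

Put $\alpha_*^2=\sum_a\max_j\alpha_{aj}^2$ and $\beta_*^2=\sum_j\max_a\beta_{aj}^2$. For fixed $a$, the sequence $(\alpha_{aj})_j$ is a $Q$-martingale. Doob's inequality yields
$$\mathbb E_Q\alpha_*^2\le4\sum_a\mathbb E_Q\alpha_{a,m+1}^2\le8\Delta.$$
For the last step, apply the chain rule to $\Delta$, revealing all of $\eta$ before $\xi$. A sign with mean $\alpha$ has relative entropy at least $\alpha^2/2$ with respect to a uniform sign. By symmetry, $\mathbb E_Q\beta_*^2\le8\Delta$.

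Finally, $\sum_{a,j}\alpha_{aj}^2\beta_{aj}^2\le\alpha_*^2\beta_*^2$, so
$$\sqrt V\le\Big(\sum_{a,j}\gamma_{aj}^2\Big)^{1/2}+\alpha_*\beta_*.$$
Taking expectations and applying Cauchy–Schwarz proves the second claim. □

Lemma 1 controls the mean of $\sqrt V$ but not that of $V$, so Pinsker's inequality cannot finish the proof. We use the following substitute. It is in the spirit of Fefferman's $H^1$–BMO inequality and of the variation bounds of Kabanov, Liptser, and Shiryaev (1986).

**Lemma 2.** *Let $z_1,\dots,z_d$ be signs adapted to a filtration $(\mathcal G_a)_{a=0}^d$, and let $b_a=\mathbb E_Q[z_a\mid\mathcal G_{a-1}]$. For every $f:\{\pm1\}^d\to[-1,1]$,*
$$\mathbb E_Qf(z)-\mathbb Ef\le7\,\mathbb E_Q\Big(\sum_ab_a^2\Big)^{1/2}.$$

*Proof.* Let $M_a$ be the uniform average of $f$ over all extensions of $(z_1,\dots,z_a)$. Then $M_0=\mathbb Ef$, $M_d=f(z)$, and $|M_a|\le1$. Also $M_a-M_{a-1}=z_au_a$ with $u_a$ measurable with respect to $\mathcal G_{a-1}$.

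Put $r_a=(b_1^2+\dots+b_a^2)^{1/2}$ and $r_0=0$. Let $\tau$ be the largest $a\le d$ with $r_a\le1/2$, so that $\{a\le\tau\}\in\mathcal G_{a-1}$. Define
$$\Psi_a=M_a-r_a(M_a^2+2).$$
On the event $\{a\le\tau\}$,
$$\begin{aligned}\mathbb E_Q[\Psi_a-\Psi_{a-1}\mid\mathcal G_{a-1}]&=(1-2r_aM_{a-1})b_au_a-r_au_a^2-(r_a-r_{a-1})(M_{a-1}^2+2)\\&\le2|b_au_a|-r_au_a^2-2(r_a-r_{a-1}).\end{aligned}$$
The right side is zero if $r_a=0$. Otherwise it is nonpositive, because
$$2|b_au_a|-r_au_a^2\le\frac{b_a^2}{r_a}=\frac{r_a^2-r_{a-1}^2}{r_a}\le2(r_a-r_{a-1}).$$
Hence $\mathbb E_Q\Psi_\tau\le\Psi_0$, which gives $\mathbb E_QM_\tau\le\mathbb Ef+3\,\mathbb E_Qr_d$. It remains to note that $M_d-M_\tau\le2\cdot\mathbf 1[r_d>1/2]\le4r_d$. □

For part (b) we do need the mean of $V$. It can be bounded when $Q$ is obtained by conditioning.

**Lemma 3.** *If $Q=U(\,\cdot\mid E)$ for an event $E$, then $\mathbb E_QV\le C(\Delta+\log2m)^2$.*

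*Proof.* Here $\Delta=\log(1/U(E))$, and $Q\le e^\Delta U$ pointwise. Put
$$A_j=\sum_a\alpha_{aj}^2,\qquad B_0=\sum_j\beta_{d+1,j}^2,\qquad Y=\max(B_0,A_1,\dots,A_m).$$
The variable $\alpha_{aj}$ is $\mathcal F_{aj}$-measurable, and $\beta_{aj}=\mathbb E_Q[\beta_{d+1,j}\mid\mathcal F_{aj}]$. Jensen's inequality therefore gives
$$\mathbb E_Q\sum_{a,j}\alpha_{aj}^2\beta_{aj}^2\le\mathbb E_Q\sum_jA_j\,\beta_{d+1,j}^2\le\mathbb E_QY^2.\tag{2}$$

Fix $j$ and let $\Lambda=\prod_a(1+\alpha_{aj}\xi_a)=2^dQ(\xi\mid\eta_{<j})$. A sign $z$ with mean $\alpha$ satisfies
$$\mathbb E(1+\alpha z)^{-1/2}=\tfrac12\big(\sqrt{1+\alpha}+\sqrt{1-\alpha}\big)\le e^{-\alpha^2/8}.$$
Successive conditioning in $a$ shows that $\mathbb E_Q[e^{A_j/8}\Lambda^{-1/2}]\le1$. Moreover $\Lambda\le e^\Delta U(\eta_{<j})/Q(\eta_{<j})$, so $\mathbb E_Q\Lambda\le e^\Delta$. By Hölder's inequality,
$$\mathbb E_Qe^{A_j/12}=\mathbb E_Q\big[(e^{A_j/8}\Lambda^{-1/2})^{2/3}\Lambda^{1/3}\big]\le e^{\Delta/3}.$$
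The same argument with $2^mQ(\eta\mid\xi)$ applies to $B_0$. Thus $Q(Y>y)\le2m\,e^{\Delta/3-y/12}$, and integration gives $\mathbb E_QY^2\le C(\Delta+\log2m)^2$. Combine this with Eq. 2, Lemma 1, and $b_{aj}^2\le2\gamma_{aj}^2+2\alpha_{aj}^2\beta_{aj}^2$. □

*Proof of Theorem 2.* The coordinates of $w_l$ are adapted to $\mathcal G_a=\mathcal F_{a+1,a+l+1}$, with conditional means $b_{a,a+l}$. Put $V_l=\sum_ab_{a,a+l}^2$. Distinct rows use disjoint diagonals of the grid, so $\sum_lV_l\le V$.

(a) Let $t=\epsilon\sqrt k$. We may assume $t>70\log2$, since otherwise the claim is trivial. Let $E$ be the event that the centered average is at least $\epsilon$. If $E$ is nonempty, take $Q=U(\,\cdot\mid E)$. Lemma 2, Cauchy–Schwarz, and Lemma 1 give
$$\epsilon k\le7\,\mathbb E_Q\sum_l\sqrt{V_l}\le7\sqrt k\;\mathbb E_Q\sqrt V\le\sqrt k\,\big(10\sqrt\Delta+56\Delta\big).$$
This forces $\Delta\ge\log2$, and then $10\sqrt\Delta+56\Delta\le70\Delta$. Hence $U(E)=e^{-\Delta}\le e^{-t/70}$. Replacing $f_l$ by $-f_l$ gives the other tail.

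(b) Let $Q_l$ be the law of $w_l$ under $Q$, and let $U_d$ be uniform on $\{\pm1\}^d$. A sign with mean $b$ has relative entropy at most $b^2$. The chain rule and Jensen's inequality thus give $\mathrm{KL}(Q_l\|U_d)\le\mathbb E_QV_l$. By the triangle inequality in $\ell_2$, and because squared Hellinger distance is at most relative entropy,
$$\Big(\sqrt{\mathbb E_QS}-\sqrt{\mathbb ES}\Big)^2\le\sum_l\sum_zf_l(z)\Big(\sqrt{Q_l(z)}-\sqrt{U_d(z)}\Big)^2\le\mathbb E_QV.$$
Now let $Q$ be $U$ conditioned on either one-sided deviation event. Lemma 3 gives $t\le C(\Delta+\log2m)$. That event therefore has probability at most $2m\,e^{-t/C}$. □

## Proof of Main Theorem 3

We bound the deviation for one function $P$ by sums of the same kind for other functions, and then solve for the best constants. The strategy extends the self-bounding argument of Rudelson (1999).

By scaling, assume $L=1$. Fix $n,d,k$ and $q\ge\log(8nm)$. For a random matrix $Z$ write $\|Z\|_{(q)}=(\mathbb E\|Z\|^q)^{1/q}$. A maximum over at most $m$ terms costs a factor at most $e$ in this norm. So does replacing the spectral norm by the Schatten norm $\|\cdot\|_{S_q}$, for matrices of rank at most $nm$.

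We use two published inequalities, valid for $q\ge2$.

- **Martingale transforms** (Randrianantoanina 2002). For matrix martingale differences $Z_i$ and fixed signs $\zeta_i$,
$$\Big(\mathbb E\Big\|\sum_iZ_i\Big\|_{S_q}^q\Big)^{1/q}\le Cq\Big(\mathbb E\Big\|\sum_i\zeta_iZ_i\Big\|_{S_q}^q\Big)^{1/q}.\tag{3}$$
- **Noncommutative Khintchine inequality** (Lust-Piquard and Pisier 1991; Pisier 1998). For fixed rectangular matrices $Z_i$ and independent uniform signs $\zeta_i$,
$$\Big(\mathbb E\Big\|\sum_i\zeta_iZ_i\Big\|_{S_q}^q\Big)^{1/q}\le C\sqrt q\,\max\Big\{\Big\|\Big(\sum_iZ_i^\top Z_i\Big)^{1/2}\Big\|_{S_q},\Big\|\Big(\sum_iZ_iZ_i^\top\Big)^{1/2}\Big\|_{S_q}\Big\}.\tag{4}$$

**Definition 4.** *A pair $(P,\omega)$ is* admissible *if $P$ maps $\{\pm1\}^d$ to positive semidefinite $n\times n$ matrices of trace at most one, and $\omega\in[0,1]^k$. Its sum is $S=\sum_l\omega_lP(w_l)$, and its* size *is $\mu=\|\mathbb ES\|$. Let $A$ be the least number $A\ge1$ such that*
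$$\|S\|_{(q)}\le2\mu+A\tag{5}$$
*for all admissible pairs. Let $B$ be the supremum of $\|S\|_{(q)}$ over admissible pairs of size at most one.*

Both $A$ and $B$ lie in $[1,k]$. Fix an admissible pair with $\mu>0$. Put $s=\sum_l\omega_l$ and $p=\|\mathbb EP\|$, so that $\mu=sp$. Let $P_a(z)$ be the average of $P$ over the coordinates after the $a$-th, and define
$$F_a=P_a-P_{a-1},\quad R_a=P_a^{1/2},\quad X_a=R_a-R_{a-1},\quad t_a=\operatorname{tr}X_a^2,\quad\nu_a=\|\mathbb EX_a^2\|.$$
Below, the indices are linked by $l=j-a$. Terms with $l\notin\{1,\dots,k\}$ or $a\notin\{1,\dots,d\}$ are omitted.

**Lemma 4.** *We have $t_a\le2$, $\nu_a\le4p$, and $\sum_a\nu_a\le\sum_a\mathbb Et_a\le q$. For each $j$, the sum $\Gamma_j=\sum_at_a(w_{j-a})$ satisfies $\|\Gamma_j\|_{(q)}\le Cq^2$.*

*Proof.* The first two bounds follow from $\operatorname{tr}R_aR_{a-1}\ge0$ and $X_a^2\preceq2(P_a+P_{a-1})$.

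For positive semidefinite $G,H$ with $\ker H\subseteq\ker G$,
$$\operatorname{tr}\big(G^{1/2}-H^{1/2}\big)^2\le\operatorname{tr}\big(G\log G-G\log H-G+H\big).$$
Expanding in the two eigenbases reduces this to the scalar inequality $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$. Apply it with $G=P_a$ and $H=P_{a-1}$, which is allowed because $P_a\preceq2P_{a-1}$. Since $(P_a)$ is a martingale, the expectations telescope:
$$\sum_a\mathbb Et_a\le\mathbb E\operatorname{tr}(P\log P)-\operatorname{tr}(\mathbb EP\log\mathbb EP)\le1+\log n\le q.$$
Also $\nu_a\le\mathbb Et_a$.

Finally, $\Gamma_j/2$ is a sum as in Theorem 2(b), with mean at most $q/2$. Integrating that tail bound, with $q\ge\log4m$, gives the last claim. □

**Lemma 5.** *With $\kappa=Cq^4\ge1$, every admissible pair satisfies*
$$\|S-\mathbb ES\|_{(q)}\le\kappa\big(\sqrt{\mu B}+\sqrt A\big).$$

*Proof.* **Step 1: two martingales.** Put $Y_{aj}=\omega_lF_a(w_l)$, so that $S-\mathbb ES=\sum_{a,j}Y_{aj}$. Each $Y_{aj}$ is symmetric and equals $\xi_a\eta_j$ times a function of $(\xi_{<a},\eta_{<j})$.

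Given $\xi$, the sum is therefore a martingale in $j$, and Eq. 3 lets us insert signs $\zeta'_j$. Given $\eta$, the resulting sum is a martingale in $a$, so we may also insert signs $\zeta_a$. The total cost is $Cq^2$. Average over independent signs and apply Eq. 4 twice, as in Haagerup and Pisier (1993). The first application, in $\zeta$, produces the block column $(\sum_j\zeta_j'Y_{aj})_a$. The second, in $\zeta'$, gives
$$\|S-\mathbb ES\|_{(q)}\le Cq^3\Big(\Big\|\sum_{a,j}Y_{aj}^2\Big\|_{(q)}^{1/2}+\|\mathbf Y\|_{(q)}\Big),\tag{6}$$
where $\mathbf Y$ is the $nd\times nm$ block matrix $[Y_{aj}]$.

**Step 2: the sum of squares.** Let $T=\sum_aF_a^2$. Then $\sum_{a,j}Y_{aj}^2\preceq\sum_l\omega_lT(w_l)$, and $\mathbb ET\preceq\mathbb EP^2\preceq\mathbb EP$.

The numbers $v_a=\operatorname{tr}F_a^2$ are at most one and depend only on $z_{<a}$. Orthogonality of martingale differences gives $\mathbb E[\sum_{b\ge a}v_b\mid z_{<a}]\le1$. Summing out the largest index repeatedly, we find for every integer $r\ge1$ that
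$$\mathbb E(\operatorname{tr}T)^r\le r!\;\mathbb E\sum_{a_1\le\dots\le a_r}v_{a_1}\cdots v_{a_r}\le r!.$$
Hence $\mathbb P[\operatorname{tr}T>4q^2]\le2e^{-2q^2}$. Since $\operatorname{tr}T\le d$, the terms with $\operatorname{tr}T(w_l)>4q^2$ contribute at most $kd\,(2e^{-2q^2})^{1/q}\le2$ to the norm.

The remaining function $T\,\mathbf 1[\operatorname{tr}T\le4q^2]/(4q^2)$ is admissible with weights $\omega$, and has size at most $\mu/(4q^2)$. By Eq. 5,
$$\Big\|\sum_{a,j}Y_{aj}^2\Big\|_{(q)}\le2\mu+4q^2A+2.\tag{7}$$

**Step 3: the block matrix.** If a block matrix $\mathbf M$ has blocks $G_{aj}^\top H_{aj}$, then Cauchy–Schwarz gives
$$\|\mathbf M\|^2\le\max_a\Big\|\sum_jG_{aj}^\top G_{aj}\Big\|\cdot\max_j\Big\|\sum_aH_{aj}^\top H_{aj}\Big\|.$$
Consequently
$$\|\mathbf M\|_{(q)}^2\le e^2\max_a\Big\|\sum_jG_{aj}^\top G_{aj}\Big\|_{(q)}\cdot\max_j\Big\|\sum_aH_{aj}^\top H_{aj}\Big\|_{(q)}.\tag{8}$$
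We call these two maxima the row factor and the column factor.

Indices with $\nu_a=0$ have $X_a=F_a=0$ and can be dropped. For the others put $\theta_a=s\nu_a/A$, and split
$$F_a=R_{a-1}X_a+\mathbf 1[t_a>\theta_a]\,X_aR_a+\mathbf 1[t_a\le\theta_a]\,X_aR_a.$$
This writes $\mathbf Y$ as a sum of three block matrices. We apply Eq. 8 to each, with all functions evaluated at $w_l$.

*First term.* Take $G_{aj}=\sqrt{\omega_l}\,R_{a-1}$ and $H_{aj}=\sqrt{\omega_l}\,X_a$. The pair $(P_{a-1},\omega)$ is admissible with size $\mu$, so the row factor is at most $2\mu+A$. The $j$-th column sum has trace at most $\Gamma_j$, so the column factor is at most $Cq^2$.

*Second term.* Take $G_{aj}=\sqrt{\omega_l/t_a}\,X_a$ when $t_a>\theta_a$, and $G_{aj}=0$ otherwise. Take $H_{aj}=\sqrt{\omega_lt_a}\,R_a$. The function $\mathbf 1[t_a>\theta_a]X_a^2/t_a$ has trace at most one. With weights $\omega$, its size is at most $s\nu_a/\theta_a=A$. So the row factor is at most $3A$. Since $\|P_a\|\le1$, the $j$-th column sum has norm at most $\Gamma_j$. The column factor is again at most $Cq^2$.

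*Third term.* Take $G_{aj}=\sqrt{\omega_l/\nu_a}\,\mathbf 1[t_a\le\theta_a]X_a$ and $H_{aj}=\sqrt{\omega_l\nu_a}\,R_a$. The function $\mathbf 1[t_a\le\theta_a]X_a^2/\theta_a$ is admissible with size at most $A$. So the row factor is at most $3A\theta_a/\nu_a=3s$. The $j$-th column sum is dominated by
$$\sum_a\nu_aP_a(w_{j-a})=\mathbb E\Big[\sum_l\nu_{j-l}P(w_l)\ \Big|\ \xi,\eta_{\le j}\Big].$$
The identity holds because the conditioning fixes the first $j-l$ coordinates of $w_l$ and leaves the others uniform. By Lemma 4, the function $P$ with weights $\nu_{j-l}/(4qp)$ is admissible and has size at most one. Jensen's inequality then bounds the column factor by $4qpB$. The product of the two factors is at most $12q\mu B$.

Adding the three terms and using $B\ge1$, we obtain $\|\mathbf Y\|_{(q)}^2\le Cq^2(\mu B+A)$. Substituting this and Eq. 7 into Eq. 6 proves the lemma. □

*Proof of Theorem 3.* Apply Lemma 5 to pairs of size at most one. This gives $B\le1+\kappa\sqrt B+\kappa\sqrt A$, and hence
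$$B\le3\kappa^2+2\kappa\sqrt A.$$
For a pair of any size, Lemma 5 and the bound $\kappa\sqrt{\mu B}\le\mu+\kappa^2B/4$ give
$$\|S\|_{(q)}\le2\mu+\kappa^2B/4+\kappa\sqrt A.$$
By the minimality of $A$,
$$A\le\kappa^2B/4+\kappa\sqrt A\le\kappa^4+\tfrac32\kappa^3\sqrt A.$$
Thus $\sqrt A\le2\kappa^3$ and $B\le7\kappa^4$. Lemma 5 now reads
$$\|S-\mathbb ES\|_{(q)}\le C\big(q^{12}\sqrt\mu+q^{16}\big).$$
Take all weights equal to one, divide by $k$, and apply Markov's inequality to the $q$-th moment. □

## Conclusions

With a Rademacher generator and zero padding, the rows of CBE can replace independent sign vectors in any bounded empirical average. For consecutive rows the worst-case price is exactly one extra factor of $\log(1/\delta)$, and random selection moves that price from the code length to the FFT length. Kernel matrices of arbitrary bounded feature maps behave in the same way up to logarithmic factors. The correct power of the logarithm in Theorem 3 remains open.

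## Appendix

*Proof of Theorem 4.* The mechanism is the one Freksen and Larsen (2017) use for the squared norm: a short run of equal signs in $\xi$. Choose an odd $s\in[\epsilon\sqrt k,\,3\epsilon\sqrt k]$, and let $x=s^{-1/2}(e_1+\dots+e_s)$. Then $f$ is the majority of $s$ signs.

Let $Q$ be the product law with $\xi_1=\dots=\xi_s=1$, with $\eta_1,\dots,\eta_{k+s}$ of mean $\gamma=C_0\epsilon/\sqrt s$, and with all other signs uniform. Then
$$\mathrm{KL}(Q\|U)\le s\log2+\gamma^2(k+s)\le C\epsilon\sqrt k.$$

The derivative in $\gamma$ of the mean of the majority equals $s$ times the probability of a tie among $s-1$ signs. This is at least $c\sqrt s$ as long as $\gamma^2s\le1$. For a large constant $C_0$ and $\epsilon\le1/C_0$, we get $\mathbb E_Qf(w_l)\ge2\epsilon$.

Under $Q$, the values $f(w_l)$ and $f(w_{l'})$ are independent when $|l-l'|\ge s$. Their average therefore has variance at most $2s/k\le\epsilon^2/2$. By Chebyshev's inequality, the event $E$ that the average is at least $\epsilon$ has $Q(E)\ge1/2$. The data processing inequality gives $Q(E)\log(1/U(E))\le\mathrm{KL}(Q\|U)+\log2$, which proves the theorem. □

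*Proof of Corollary 1.* (a) By Theorem 2(a) and a union bound, all $n$ averages over the $N$ rows are within $\epsilon/2$ of their means, with probability at least $1-\delta/2$. Given $\xi$ and $\eta$, the kept rows are independent. Theorem 1(a) then bounds the sampling error by $\epsilon/2$ with the same probability.

(b) Let $W=(K+\lambda I)^{-1/2}$ and $P=W\phi\phi^\top W$. Then $\operatorname{tr}P\le n/\lambda$ and $\|\mathbb EP\|\le1$. Apply Theorem 3 to the $N$ rows with $q=\log(8n(d+N)/\delta)$, and then Theorem 1(b) to the selection. This gives $\|W(\widetilde K-K)W\|\le\epsilon$, which is the claim.

(c) Let $x,y$ be unit vectors with infinity norm at most $\rho$. By (a), applied to all pairs with accuracy $\epsilon/2$, it suffices to prove that for uniform $z$,
$$\big|\mathbb E[\operatorname{sgn}\langle z,x\rangle\operatorname{sgn}\langle z,y\rangle]-(1-2\theta_{x,y}/\pi)\big|\le C\rho^{2/5}.$$
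For a standard Gaussian $z$ the left side is zero.

Fix a smooth $\psi:\mathbb R\to[-1,1]$ that equals $\operatorname{sgn}$ outside $(-1,1)$. Replacing $\operatorname{sgn}$ by $\psi(\cdot/u)$ changes either expectation by at most $C(u+\rho)$, by the Berry–Esseen theorem. Next replace the signs by Gaussians one coordinate at a time. Three moments match, so Taylor's theorem bounds the total change by
$$Cu^{-4}\sum_a(|x_a|+|y_a|)^4\le C\rho^2u^{-4}.$$
Choosing $u=\rho^{2/5}$ completes the proof. □
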